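# A Short Proof of the Strength of Dependence Bound for Relational Data

Claude

*Autonomous unpublished manuscript*

Dhurandhar and Dobra proved a test set bound for relational data that tightens as the dependence between related datapoints weakens. Their bound contains Hoeffding's inequality, and the main work in proving it is to obtain the sharp constant in the exponent. We give a short proof of the full theorem from first principles. We center each variable at the midpoint of its range and apply a scalar inequality of Delyon, which we verify with one differentiation. The sharp constant then follows from linearity of expectation and the identity $\frac16+\frac13=\frac12$. The proof needs no reduction to two-point distributions, change of measure, differentiation of expectations or Taylor remainder. The only tail inequality it quotes is Markov's.

Categories and Subject Descriptors: G.3 [**Probability and Statistics**]

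Additional Key Words and Phrases: relational data, test set bounds, Hoeffding's inequality

## 1. INTRODUCTION

A classifier is usually judged by its error on a test set. For independent test points, the inequality of [Hoeffding 1963] says how far this error can be from the true error. In relational data, such as social networks or linked webpages, related points are dependent and that inequality does not apply.

[Janson 2004] and [Dhurandhar and Dobra 2011] gave bounds that account for which points are dependent. [Dhurandhar and Dobra n.d.] gave a bound that also accounts for how strong the dependence is. This last bound, their Theorem 1, is the subject of this paper.

The original proof adapts Hoeffding's calculation. It bounds the exponential by a chord, takes a logarithm, changes variables and applies Taylor's theorem. One can instead deduce the theorem from the martingale form of Hoeffding's inequality [Hoeffding 1963; Azuma 1967; McDiarmid 1989], but this moves the same work into the cited result. That work is known as Hoeffding's lemma. Recent expositions still prove it with the chord [Cui 2026; Lu 2026], and the shortest earlier proof we know uses a change of measure [Boucheron et al. 2013, Lemma 2.2].

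We replace this work by a pointwise inequality:

$$e^{x-v/6}\le 1+x+v/3\qquad\text{whenever } x^2\le v.$$

The right side is affine in $x$, so its conditional expectation is exactly what the hypothesis of the theorem controls. Moreover, $x$ need not have mean zero. We can therefore center each variable where $v$ is smallest, at the midpoint of its range.

The ingredients are known. The case $v=x^2$ is the inequality behind Proposition 12 of [Delyon 2009]. It is applied to mean-zero increments to obtain self-normalized bounds, as in [Howard et al. 2020; Wang and Ramdas 2023]. Centering at the midpoint is the usual way to bound the variance of a bounded variable. Successive conditioning and the exponential Markov inequality are classical [Chernoff 1952; Hoeffding 1963], and the estimate of the conditional means is that of Dhurandhar and Dobra. Our contribution is the observation that Delyon's inequality, applied at the midpoint, gives the sharp constant immediately. We have not seen this in the literature, although an observation this elementary may have been made before.

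Section 2 fixes notation and Section 3 gives the assumptions. Section 4 states the results, with the complete proof of the main theorem in the appendix. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2. PRELIMINARIES

**Data Generation Model:** Let $Z_1,\dots,Z_N$ be random variables with $a_i\le Z_i\le b_i$, and let $\bar Z=\frac1N\sum_i Z_i$. They are divided into $k$ mutually independent subsets of consecutive variables, of sizes $m_1,\dots,m_k$. The $r^{th}$ subset starts at index $g(r)=1+\sum_{j<r}m_j$, and $g(k+1)=N+1$. Variables in the same subset may be dependent.

**Hold-out and Generalization Error:** In classification, $Z_i=\lambda(\zeta(x_i),y_i)\in[0,M]$ is the loss of a classifier $\zeta$ on the $i^{th}$ test point. The hold-out error is $HE=\bar Z$. The generalization error $GE$ is the expected loss on a test point.

## 3. SETUP

Both assumptions are those of [Dhurandhar and Dobra n.d.]. The main theorem uses only the first.

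### 3.1 Assumption 1

Each subset has a strength of dependence $d_r\in[0,1]$ such that, for $g(r)<i<g(r+1)$,

$$E[Z_i\mid Z_{g(r)},\dots,Z_{i-1}]=d_r\,\frac{\sum_{j=g(r)}^{i-1}Z_j}{i-g(r)}+(1-d_r)E[Z_i].$$

### 3.2 Assumption 2

All test points have the same expected loss, so that $E[Z_1]=\dots=E[Z_N]=GE$.

## 4. RESULTS

Write

$$\delta=\max_{i,j}(b_i-a_j),\qquad B=\sum_{r=1}^k(m_r-1)\delta d_r,\qquad V=\sum_{i=1}^N(b_i-a_i)^2.$$

We take $V>0$, since otherwise every $Z_i$ is constant and there is no deviation to bound.

THEOREM 1 [Dhurandhar and Dobra n.d.]. *Under Assumption 1, for every $t>B/N$,*

$$P\big[\,|\bar Z-E[\bar Z]|\ge t\,\big]\le 2e^{-2(Nt-B)^2/V}.$$

This is the original statement, with unequal ranges, a separate $d_r$ for each subset, the same constants and the same range of $t$. It is proved in the appendix. The two consequences drawn by its authors follow by substitution.

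COROLLARY 1. *If every $d_r=0$, or if $k=N$, then $B=0$, and for every $t>0$ we have Hoeffding's bound*

$$P\big[\,|\bar Z-E[\bar Z]|\ge t\,\big]\le 2e^{-2N^2t^2/V}.$$

THEOREM 2 [Dhurandhar and Dobra n.d.]. *Suppose the losses lie in $[0,M]$ and satisfy Assumptions 1 and 2 with every $d_r=d$. Then for $t>(N-k)Md/N$,*

$$P\big[\,|HE-GE|\ge t\,\big]\le 2e^{-2(Nt-(N-k)Md)^2/(NM^2)}.$$

PROOF. Take $a_i=0$ and $b_i=M$ in Theorem 1. Then $B=(N-k)Md$, $V=NM^2$ and $E[\bar Z]=GE$. □

## 5. COMPARISON OF PROOFS

By Corollary 1, any self-contained proof of Theorem 1 must also prove Hoeffding's inequality with its sharp constant. We therefore compare proofs with their supporting lemmas written out. The three full-strength proofs in Table I share the routine steps of bounding the conditional means, conditioning successively and applying Markov's inequality. They differ in how they bound the exponential moment of one variable.

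| Proof | Auxiliary construction | Calculus needed |
|---|---|---|
| Chord | Two-point distribution, logarithm, change of variables | Two derivatives of a family of functions, a maximization, Taylor's theorem |
| Change of measure | Family of tilted conditional distributions, bound on their variances | Two derivatives under the expectation, Taylor's theorem |
| Midpoint | Shift by a constant | One derivative of one explicit function, and $1+y\le e^y$ |

Table I. What each proof needs in order to obtain the sharp constant.

### 5.1 Chord Proof

This is the proof of Dhurandhar and Dobra. The chord leads to a function containing $\ln(1-s+se^u)$, where $s$ is the rescaled conditional mean. This function is expanded in $u$, and its second derivative must be bounded uniformly in $s$. The calculation is done once for the later variables of a subset and again for the first. Our proof has no such family of functions, and one line treats all the variables.

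### 5.2 Change of Measure Proof

This is the simplest proof we can assemble from earlier arguments. Subtract the conditional means, which costs at most $B$, and prove the martingale inequality for what remains. For each increment $D$, one works with its conditional distribution and differentiates $\psi(h)=\ln E[e^{hD}]$ twice. One then introduces the distribution with density $e^{hD-\psi(h)}$, identifies $\psi''(h)$ as the variance of $D$ under it, bounds that variance by $(b-a)^2/4$, and integrates twice.

The variance bound comes from the fact that no point of $[a,b]$ is farther than $(b-a)/2$ from the midpoint. Our proof applies that fact directly to the variable. The remaining steps are replaced by the scalar inequality (1) of the appendix.

### 5.3 Other Short Arguments

The familiar argument based on $\cosh x\le e^{x^2/2}$ uses a symmetric interval about the mean. Here that interval may need radius close to $b_i-a_i$, which loses a factor of four in the exponent. The combinatorial and coding arguments surveyed in [Mulzer 2018] treat variables with a common range. They end with a relative entropy bound, which needs a further estimate to reach the quadratic exponent. As they stand, these arguments do not give Theorem 1.

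### 5.4 Midpoint Proof

This is the proof in the appendix. It involves two choices.

**The polynomial:** Any inequality $e^{x-\alpha x^2}\le1+x+\gamma x^2$ with $\alpha,\gamma\ge0$ would give a bound of the right form. The sharp constant requires $\alpha+\gamma=\frac12$. The two sides then differ by $(\frac16-\alpha)x^3+O(x^4)$, which changes sign at $0$ unless $\alpha=\frac16$. Delyon's coefficients are thus the only candidates.

**The center:** If we centered at the mean, $x^2$ could be close to $h^2(b-a)^2$. The term $x^2/6$ alone would then exceed the required $h^2(b-a)^2/8$. At the midpoint, $x^2\le h^2(b-a)^2/4$, and $(\frac16+\frac13)\cdot\frac14=\frac18$.

## 6. CONCLUSION

The strength of dependence bound follows at full strength from one scalar inequality, linearity of expectation and Markov's inequality. The dependence enters only through the distance between each conditional mean and the corresponding mean. In particular, if Assumption 1 holds only up to an additive error $\epsilon$, the same proof gives Theorem 1 with $B+(N-k)\epsilon$ in place of $B$. This is the kind of perturbation that Dhurandhar and Dobra consider in their sensitivity study.

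## REFERENCES

Azuma, K. 1967. Weighted sums of certain dependent random variables. *Tôhoku Math. J. 19*, 357–367.

Boucheron, S., Lugosi, G., and Massart, P. 2013. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Chernoff, H. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics 23*, 493–507.

Cui, E. H. 2026. The statistical compass. arXiv:2606.11282.

Delyon, B. 2009. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab. 14*, 752–779.

Dhurandhar, A. and Dobra, A. 2011. Distribution free bounds for relational classification. *Knowledge and Information Systems*.

Dhurandhar, A. and Dobra, A. n.d. Test set bounds for relational data that vary with strength of dependence.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA 58*, 301, 13–30.

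Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. 2020. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys 17*, 257–317.

Janson, S. 2004. Large deviations for sums of partly dependent random variables. *Random Structures Algorithms 24*, 234–248.

Lu, J. 2026. A first course in sparse optimization. arXiv:2601.06173.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 148–188.

Mulzer, W. 2018. Five proofs of Chernoff's bound with applications. arXiv:1801.03365.

Wang, H. and Ramdas, A. 2023. Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Processes and their Applications*. arXiv:2202.01250.

## A. PROOF OF THEOREM 1

PROOF. The function $(1+x+x^2/3)\,e^{x^2/6-x}$ has derivative $\frac{x^3}{9}e^{x^2/6-x}$, so its minimum is its value $1$ at $x=0$. Hence

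$$e^{x-v/6}\le 1+x+v/3 \tag{1}$$

for $v=x^2$, and therefore for all $v\ge x^2$.

Let $E_i$ denote expectation given $Z_1,\dots,Z_{i-1}$. For $i$ in the $r^{th}$ subset, put $\beta_i=0$ if $i=g(r)$ and $\beta_i=\delta d_r$ otherwise, so that $\sum_i\beta_i=B$. By independence, earlier subsets can be dropped from the conditioning in $E_i[Z_i]$. The average in Assumption 1 and $E[Z_i]$ both lie in $[\min_j a_j,\max_j b_j]$, an interval of length $\delta$. Thus

$$\big|E_i[Z_i]-E[Z_i]\big|\le\beta_i. \tag{2}$$

Fix a real $h$ and put $X_i=h\big(Z_i-\frac{a_i+b_i}{2}\big)$. Then $X_i^2\le v_i$, where $v_i=h^2(b_i-a_i)^2/4$. Using (1), then $1+y\le e^y$, then (2),

$$E_i\big[e^{X_i}\big]\le e^{v_i/6}\big(1+E_i[X_i]+v_i/3\big)\le e^{E_i[X_i]+v_i/2}\le e^{E[X_i]+|h|\beta_i+v_i/2}.$$

The last expression is not random. Applying this bound for $i=N,\dots,1$ in turn gives

$$E\big[e^{hN(\bar Z-E[\bar Z])}\big]=E\Big[\prod_{i=1}^N e^{X_i-E[X_i]}\Big]\le e^{|h|B+h^2V/8}.$$

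Take $h=\pm4(Nt-B)/V$. By Markov's inequality, each of the two events $\pm(\bar Z-E[\bar Z])\ge t$ has probability at most

$$e^{-|h|(Nt-B)+h^2V/8}=e^{-2(Nt-B)^2/V}.$$

Adding the two bounds proves the theorem. □
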